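# The Query Complexity of Real Valued Functions of Small q-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare showed that boolean functions of small spectral norm in the Fourier basis of a polynomially bounded product distribution $q$ are learnable with membership queries in polynomial time. He added that the same holds for real valued functions of polynomial output length. This paper shows that it does not, and determines when such an extension is possible.

Let $\Delta=\sum_i(1-2\Pr[x_i=1])^2$. For real valued targets with no bound on their range, $e^{2\Delta}$ times a polynomial number of queries suffice. If $\Delta\ge 600\ln n$, then $e^{\Delta/600}$ queries are necessary, even for targets within $q$-norm $e^{-\Delta/600}$ of a single basis function. The lower bound is unconditional, and applies to adaptive randomized algorithms which receive exact answers.

The same technique classifies the tensor powers of any fixed real orthonormal basis on a finite alphabet: polynomially many queries suffice exactly when the basis comes from a Hadamard matrix. I also answer Bellare's question on separating the $q$-norm from the usual spectral norm by a boolean function.

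**Keywords:** spectral norm, product distributions, membership queries, lower bounds, sparse recovery.

## 1 Introduction

A function of small spectral norm has only a few Fourier coefficients that matter, and the algorithm of Kushilevitz and Mansour [KM], building on [GL], finds them. The algorithm seems to ask little of the parity functions beyond orthonormality and a product structure. One might expect any other product basis to do as well. In fact a very slight rotation of the basis can make the problem exponentially hard.

THE QUESTION. Every product distribution $q$ on $\{0,1\}^n$ has an associated orthonormal basis $\{\phi_z\}$ [FJS]. The $q$-norm $L_q(f)$ is the sum of the absolute values of the coefficients of $f$ in this basis. Bellare [Be, Theorem 7.2] showed that, for polynomially bounded $q$, boolean functions are learnable under $q$ in time polynomial in $n$ and their $q$-norm.

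At the end of [Be, §7.2] he states that real valued targets can be handled too, under mean squared error, provided their outputs have polynomial length in bits. The extension matters to his argument, since his only example of a function with small $q$-norm and large spectral norm takes exponentially large values. For the uniform distribution the extension is correct. For which other distributions can it be obtained, by any algorithm at all?

WHAT'S NEW. The answer depends on the *total bias* $\Delta=\sum_i(1-2\mu_i)^2$, where $\mu_i=\Pr[x_i=1]$.

- *An exponential lower bound* (Theorem 5.2). Suppose $n\ge2$ and $\Delta\ge600\ln n$. Then learning real valued functions of $q$-norm at most 2, to constant error, takes more than $e^{\Delta/600}$ queries. For any fixed bias this is $2^{\Omega(n)}$, and the hard targets have outputs of $O(n)$ bits. So the extension stated in [Be] is false.

- *An upper bound which matches up to the constant in the exponent* (Theorem 3.1). Thus polynomially many queries suffice if and only if $\Delta=O(\log n)$. For identically distributed bits, the largest tolerable bias has order $\sqrt{(\log n)/n}$.

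- *A classification of product bases* (Theorem 6.1). Take the tensor powers of a fixed real orthonormal basis on a finite alphabet, and real valued targets of norm at most $n$. Call a letter *flat* if all basis functions have the same absolute value there. The query complexity is polynomial if all letters are flat, exponential if none is, and strictly in between otherwise.

- *A boolean function of constant $q$-norm and exponential spectral norm*, for every fixed nonzero bias (Theorem 7.1). This settles the problem that closes [Be]. The construction is elementary.

The lower bounds use targets of large range, as they must. They do not affect Bellare's theorem on boolean functions.

WHAT'S KNOWN. The positive results I know of assume one of three things.

The first is that the target is bounded. Under this assumption Bellare's algorithm was developed further by Jackson [Ja] and by Kalai, Samorodnitsky and Teng [KST], and extended to Bayesian networks by Heidari and Khardon [HK].

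The second is that the basis is bounded. Compressed sensing then gives a number of samples polynomial in $n$, the norm and $\max_{z,x}|\phi_z(x)|$; see Krieg [Kr, Proposition 10]. For the $q$-basis this is polynomial only if $\sum_i|1-2\mu_i|=O(\log n)$.

The third is a stronger oracle. Schwarz and Van den Nest [SV, Theorem 5] find the large coefficients of a unit vector $f$ in any product basis, given both queries and samples from the distribution $f^2q$.

The present results show that one cannot do without all three. I know of no earlier superpolynomial lower bound for general algorithms in the $q$-basis. (The lower bounds of [Kr] concern linear algorithms, or approximation in the uniform norm.)

THE IDEA. A basis function $\phi_z$ by itself is easily identified: query $0^n$ and its $n$ neighbors. But at any fixed $x$, the numbers $|\phi_z(x)|$ have a geometric mean far below their arithmetic mean. A combination of basis functions with tiny total weight can therefore be much larger at $x$ than a typical single one.

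This alone does not hide $\phi_z$. The answers are exact, and the learner may take linear combinations of them in which the added terms cancel. The work lies in building noise of small norm which no sparse combination of queries can cancel.

THIS PAPER. After the definitions I give the upper bound, in §3. In §4 I set up a general framework which reduces lower bounds to an uncertainty principle. It is applied to the $q$-basis in §5 and to other product bases in §6. Boolean functions are treated in §7. Borrowed techniques are credited where they appear.

## 2 Basics

PRODUCT BASES. Let $\Omega$ be an alphabet of $d\ge2$ letters, and let $N=d^n$. For each coordinate $i$, fix a distribution $q_i$ of full support on $\Omega$ and a real basis $\{\phi_{i,a}\}_{a\in\Omega}$ which is orthonormal under $q_i$. Put $q(x)=\prod_iq_i(x_i)$ and $\phi_z(x)=\prod_i\phi_{i,z_i}(x_i)$. For $f:\Omega^n\to\mathbf R$ write
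$$\widehat f(z)=\mathbf E_q[f\phi_z],\qquad \|f\|^2=\mathbf E_q[f^2],\qquad L_q(f)=\sum_z|\widehat f(z)| .$$
By Parseval's identity and Cauchy–Schwarz, $\|f\|\le L_q(f)\le\sqrt N\,\|f\|$. Expectations over letters or strings are uniform unless marked with $q$.

The *$q$-basis* is the case $\Omega=\{0,1\}$, $\phi_{i,0}=1$ and $\phi_{i,1}(b)=(\mu_i-b)/\sqrt{\mu_i(1-\mu_i)}$. When $q$ is uniform it is the parity basis, and the norm is written $L(f)$.

THE MODEL. A learning algorithm knows the basis. It may be randomized, it chooses its queries adaptively, and it receives the exact values $f(x)$. Its computation is unrestricted, apart from measurability. It outputs any function $h$, and its *error* is $\|f-h\|^2$.

Let $Q(B)$ be the least number of queries with which some algorithm achieves error at most $1/10$, with probability at least $2/3$, on every real valued $f$ with $L_q(f)\le B$.

MATRIX FORMULATION. The matrix $U_i(b,a)=\sqrt{q_i(b)}\,\phi_{i,a}(b)$ is orthogonal. It is convenient to scale its rows differently. Define
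$$\rho_i(b)=\mathbf E_a|\phi_{i,a}(b)|,\qquad A_i(b,a)=\phi_{i,a}(b)/\rho_i(b).$$
The rows of $A_i$ are orthogonal, and each has average absolute value 1. With $\rho(x)=\prod_i\rho_i(x_i)$ and $A(x,w)=\prod_iA_i(x_i,w_i)$, we have
$$\phi_w(x)=\rho(x)A(x,w),\qquad \mathbf E_w|A(x,w)|=1,\qquad |A(x,w)|\le N .$$

A vector $\nu:\Omega^n\to\mathbf R$ is *$T$-sparse* if it has at most $T$ nonzero entries.

## 3 Upper Bounds: Small Total Bias

The algorithm is the prefix search of [KM] and [Be], with a change in the sampling. Queries are drawn uniformly and then reweighted, much as in the preconditioning of [RW]. Define
$$\psi_{i,a}(b)=\sqrt d\,U_i(b,a),\qquad K=\prod_i\max_a\mathbf E_b[\psi_{i,a}(b)^4].$$

**Theorem 3.1** *Real valued functions with $L_q(f)\le B$ can be learned to error $\epsilon$, with probability $1-\delta$, using $K^2\cdot\mathrm{poly}(n,d,B,\epsilon^{-1},\log\delta^{-1})$ queries and real arithmetic operations. For the $q$-basis, $K\le e^\Delta$.*

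**Proof:** The products $\psi_z$ are orthonormal under the uniform distribution. The function $F=\sqrt{Nq}\,f$ equals $\sum_z\widehat f(z)\psi_z$, so Minkowski's inequality gives $\mathbf E[F^4]\le B^4K$.

For a prefix $\alpha$, let $W_\alpha$ be the sum of $\widehat f(z)^2$ over all $z$ extending $\alpha$. By orthonormality,
$$W_\alpha=\mathbf E_{y,y',x}\big[F(yx)F(y'x)\psi_\alpha(y)\psi_\alpha(y')\big].$$
Each factor of $K$ is at least 1. So by Cauchy–Schwarz the bracketed quantity has second moment
$$\mathbf E_x\big(\mathbf E_y[F(yx)^2\psi_\alpha(y)^2]\big)^2\le\mathbf E[F^4]\,\mathbf E[\psi_\alpha^4]\le B^4K^2 .$$
Similarly $\widehat f(z)=\mathbf E[F\psi_z]$, with second moment at most $B^2K$. A median of means estimates either quantity within $\eta$, with failure probability $\delta'$, from $K^2\,\mathrm{poly}(B,1/\eta,\log(1/\delta'))$ queries.

Let $\tau=\epsilon/2B$. Grow prefixes one letter at a time. Estimate each $W_\alpha$ within $\tau^2/4$, and keep $\alpha$ if the estimate is at least $\tau^2/2$. At most $4B^2/\tau^2$ prefixes of each length survive, and every $z$ with $|\widehat f(z)|\ge\tau$ survives. The discarded coefficients contribute at most $\tau B=\epsilon/2$ to the error. Estimate the surviving ones to total squared error $\epsilon/2$, and take a union bound over all the estimates.

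For the $q$-basis, $\psi_{i,a}^2$ takes the values $2\mu_i$ and $2(1-\mu_i)$. Hence $K=\prod_i(1+(1-2\mu_i)^2)\le e^\Delta$. ■

## 4 Hiding a Function in Noise: A General Framework

FLOORS. A row of $A$ has average absolute value 1. We need to know how much of this survives in a sparse combination of rows.

**Definition 4.1** A positive function $\beta$ on $\Omega^n$ is a *$T$-floor* if every $T$-sparse $\nu$ satisfies
$$\mathbf E_w\Big|\sum_x\nu(x)A(x,w)\Big|\ \ge\ \max_x\beta(x)|\nu(x)| .$$

Throughout this section $\beta$ is a $T$-floor, where $T$ is an integer and
$$100\le T\le N\le e^T,\qquad \beta(x)\ge e^{-T}\ \text{ for all }x. \tag{1}$$

THE NOISE. A floor bounds an average, which may come from rare and large values. Their scale is unknown and depends on $\nu$. Giving weight $1/j$ to the $j$-th of a sequence of random basis functions covers all scales at once. The same weights underlie the series representation of stable laws [LWZ] and precision sampling [AKO].

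**Lemma 4.2** *There is a centered Gaussian random function $G$ with $\mathbf E[L_q(G)]\le T^4$ such that every $T$-sparse $\nu$ satisfies*
$$\mathrm{Var}\Big[\sum_x\nu(x)\frac{G(x)}{\beta(x)\rho(x)}\Big]\ \ge\ \|\nu\|_\infty^2 .$$

**Proof:** It suffices to treat $T$-sparse $\nu$ with $\|\nu\|_\infty=1$. Put
$$R_\nu(w)=\Big|\sum_x\nu(x)A(x,w)/\beta(x)\Big| .$$
The floor property gives $\mathbf E_wR_\nu\ge1$, and (1) gives $R_\nu\le Te^{2T}$.

Let $M=5T^2$ and $J=\lceil MTe^{2T}\rceil$. Draw $w_1,\dots,w_J$ independently and uniformly. For fixed $\nu$,
$$\Pr\big[R_\nu(w_j)<j/M\text{ for all }j\big]\le\exp\Big(-\sum_{j=1}^J\Pr_w[MR_\nu(w)\ge j]\Big)=e^{-\mathbf E\lfloor MR_\nu\rfloor}\le e^{1-M}.$$
Call $\nu$ a *grid vector* if its entries are integer multiples of $16^{-T}$. There are at most $(3\cdot16^TN)^T\le e^{4T^2}$ of these. By a union bound we can fix the $w_j$ so that every grid vector has an index $j$ with $R_\nu(w_j)\ge j/M$.

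Rounding the entries of an arbitrary $\nu$ toward zero produces a grid vector, and changes each value of $R_\nu$ by at most $T16^{-T}e^{2T}\le1/2M$. So every $\nu$ has an index $j$ with $R_\nu(w_j)\ge j/2M$.

Take independent standard Gaussians $\xi_j$ and set
$$G=2M\sum_{j=1}^J\frac{\xi_j}{j}\,\phi_{w_j}.$$
The variance in the statement is $\sum_j(2MR_\nu(w_j)/j)^2\ge1$. Finally, $\mathbf E[L_q(G)]\le2M(1+\ln J)\le30T^3\le T^4$. ■

MAIN THEOREM. Say that a point $x$ *exposes* a function $s$ if $|s(x)|>T^{-9}\beta(x)\rho(x)$. A function which is rarely exposed can be hidden. Planting a signal in Gaussian noise is a standard method in sparse recovery (see, for example, [PW]). Lemma 4.2 lets us do it with noise of small $q$-norm.

**Theorem 4.3** *Let $\beta$ be a $T$-floor satisfying (1). Let $s$ be drawn at random from a finite family of functions, and suppose that*

(a) *each fixed $x$ exposes $s$ with probability at most $T^{-2}$;*

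(b) *each fixed $h$ satisfies $\|s-h\|\le1/2$ with probability at most $1/T$.*

*Then for every algorithm making at most $T$ queries there is a target $f$ on which it achieves error at most $1/10$ with probability less than $1/10$. This target satisfies $L_q(f-s)\le1/T$ for some $s$ in the family, and its values are integer multiples of $N^{-2}$.*

**Proof:** Let $g=T^{-6}G$, independent of $s$. We first prove the following claim.

*Any algorithm making at most $T$ queries to $s+g$ outputs an $h$ with $\|h-s\|\le1/2$ with probability at most $5/T$.*

We may fix the coins of the algorithm and assume that it makes exactly $T$ distinct queries. Record the answer at $x$ after multiplying it by $T^6/(\beta(x)\rho(x))$. A record $y\in\mathbf R^T$ determines the list of queries $S=S(y)$ and the output $h(y)$.

For a fixed list $S$, let $\Sigma_S$ be the covariance matrix of $G/(\beta\rho)$ on $S$. By Lemma 4.2, $\nu^{\mathsf T}\Sigma_S\nu\ge\|\nu\|_\infty^2$. So $\Sigma_S$ is invertible, and
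$$|v|_S:=\big(v^{\mathsf T}\Sigma_S^{-1}v\big)^{1/2}=\sup_{\nu\ne0}\frac{\langle\nu,v\rangle}{(\nu^{\mathsf T}\Sigma_S\nu)^{1/2}}\le\|v\|_1 . \tag{2}$$
Let $p_S$ be the centered Gaussian density with covariance $\Sigma_S$. Let $v_S$ be the restriction of $T^6s/(\beta\rho)$ to $S$.

An oracle produces the record $y$ exactly when its rescaled values on $S(y)$ equal $y$. Partition $\mathbf R^T$ according to $S(y)$. We find that the record has density $p_{S(y)}(y)$ when the oracle is $g$. For fixed $s$, it has density $p_{S(y)}(y-v_{S(y)})$ when the oracle is $s+g$.

Call $y$ *good for $s$* if

1. $|y|_{S(y)}\le T$,
2. no point of $S(y)$ exposes $s$, and
3. $\|h(y)-s\|>1/2$.

Suppose first that the oracle is $g$. Then $y$ is independent of $s$, so by (a) and (b) the second and third conditions each fail with probability at most $1/T$.

For the first condition, compare with the oracle $\sqrt2\,g$. Its record has density $2^{-T/2}\exp(|y|_{S(y)}^2/4)\,p_{S(y)}(y)$, which must integrate to 1. Under the oracle $g$ we therefore have $\mathbf E\exp(|y|_{S(y)}^2/4)=2^{T/2}$. So the first condition fails with probability at most $2^{T/2}e^{-T^2/4}\le1/T$. Altogether, $y$ is good for $s$ with probability at least $1-3/T$.

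If $y$ is good for $s$, each entry of $v_S$ is at most $T^{-3}$ in absolute value. By (2), $|v_S|_S\le T^{-2}$. Hence
$$\frac{p_S(y-v_S)}{p_S(y)}\ \ge\ \exp\big(-|v_S|_S\,|y|_S-\tfrac12|v_S|_S^2\big)\ \ge\ 1-\frac2T .$$
Integrate over the good records and average over $s$. Under the oracle $s+g$, the record is good with probability at least $1-5/T$. This proves the claim.

Now let $f$ be $s+g$ with each value rounded to the nearest multiple of $N^{-2}$. A query to $f$ can be simulated by one to $s+g$, so the claim applies to algorithms querying $f$.

By Markov's inequality, $L_q(g)\le1/2T$ with probability at least $1-2/T$. Condition on this event. Then
$$L_q(f-s)\le\frac1{2T}+\sqrt N\cdot N^{-2}\le\frac1T .$$
So error at most $1/10$ implies $\|h-s\|\le\sqrt{1/10}+1/T<1/2$. This has conditional probability at most $(5/T)/(1-2/T)<1/10$. By averaging, some fixed $f$ is as required. ■

## 5 Lower Bounds: The q-Basis

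For the $q$-basis, put
$$\theta_i=\frac{\sqrt{1-\mu_i}-\sqrt{\mu_i}}{\sqrt{1-\mu_i}+\sqrt{\mu_i}}\in(-1,1),\qquad V=\sum_i\theta_i^2 .$$
Since $1-2\mu_i=2\theta_i/(1+\theta_i^2)$, we have $V\ge\Delta/4$. A direct computation gives
$$A_i=\begin{bmatrix}1+\theta_i&1-\theta_i\\ 1-\theta_i&-1-\theta_i\end{bmatrix}.$$
Most entries in any row of $A$ are small, because
$$\mathbf E_z|A(x,z)|^{1/2}=\prod_i\frac{\sqrt{1+\theta_i}+\sqrt{1-\theta_i}}2\le\prod_i\Big(1-\frac{\theta_i^2}8\Big)\le e^{-V/8}. \tag{3}$$
So we are looking for a floor well above $e^{-V/4}$.

### 5.1 An Uncertainty Principle

Simply inverting $A$, as in the classical uncertainty principle [DS], gives the floor $\prod_i(1+\theta_i^2)/(1+|\theta_i|)$. This loses a first order term in each coordinate, which for small biases is far too much. The next lemma loses only a small multiple of the second order term, at a cost polynomial in the sparsity. It is similar in spirit to the reverse Bonami–Beckner inequality for sparse functions [LZ].

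**Lemma 5.1** *For the $q$-basis and every $T\ge1$, the constant $\beta=T^{-11}e^{-V/12}$ is a $T$-floor.*

The proof moves analytically from the test function which inverts $A$ to one of absolute value 1. Its last step, multiplying rotated copies of an analytic function, comes from work on polynomials on short arcs [BE] and on trace reconstruction [NP],[DOS].

**Proof:** Let $\nu$ be $T$-sparse, and let $R(w)=\sum_x\nu(x)A(x,w)$. Normalize so that $|\nu(x^*)|=\|\nu\|_\infty=1$ for some $x^*$. Write $\theta_i=\tan\alpha_i$, so that $|\alpha_i|<\pi/4$ and $|\alpha_i|\le|\theta_i|$.

For complex $\zeta$ with $|\mathrm{Re}\,\zeta|\le1$, let $t_i=\tan(\alpha_i\zeta)$. This is analytic in $\zeta$. Moreover $|t_i|\le1$, since for real $u,v$
$$|\tan(u+v\sqrt{-1})|^2=\frac{\sin^2u+\sinh^2v}{\cos^2u+\sinh^2v}.$$
Define
$$\chi_i(a)=\frac{A_i(x_i^*,a)-(-1)^{x_i^*}\,t_i\,A_i(1-x_i^*,a)}{1+\theta_i^2},\qquad P(\zeta)=\mathbf E_w\Big[R(w)\prod_i\chi_i(w_i)\Big].$$
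The rows of $A_i$ are orthogonal and have mean square $1+\theta_i^2$. Therefore
$$P(\zeta)=\sum_x\pm\,\nu(x)\prod_{i:\,x_i\ne x_i^*}t_i ,$$
with signs independent of $\zeta$. It follows that $|P(0)|=1$, and that $|P|\le T$ throughout the strip.

Next we bound $P$ on the line $\mathrm{Re}\,\zeta=1$. Up to sign, the two values of $\chi_i$ are
$$\frac{(1+\theta_it_i)\pm(\theta_i-t_i)}{1+\theta_i^2}=\frac{\cos\alpha_i}{\cos(\alpha_i\zeta)}\Big[\cos(\alpha_i-\alpha_i\zeta)\pm\sin(\alpha_i-\alpha_i\zeta)\Big].$$
Let $\zeta=1+y\sqrt{-1}$. Then $|\cos(\alpha_i\zeta)|^2=\cos^2\alpha_i+\sinh^2(\alpha_iy)\ge\cos^2\alpha_i$. The bracket has squared modulus $\cosh(2\alpha_iy)\le e^{2\alpha_i^2y^2}$. So $|\chi_i|\le e^{\theta_i^2y^2}$, and
$$|P(1+y\sqrt{-1})|\le e^{Vy^2}\,\mathbf E|R| .$$

Consider the regular 12-gon centered at 0, one of whose sides is $\{1+y\sqrt{-1}:|y|\le\tan(\pi/12)\}$. It lies in the strip, and $\tan^2(\pi/12)<1/12$. Let $\omega$ be a primitive twelfth root of unity. For each boundary point $\zeta$, one of the points $\omega^j\zeta$ lies on the distinguished side. The maximum principle, applied to $\prod_{j=0}^{11}P(\omega^j\zeta)$, gives
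$$1=|P(0)|^{12}\le T^{11}e^{V/12}\,\mathbf E|R| .\qquad■$$

### 5.2 An Exponential Lower Bound

**Theorem 5.2** *Let $n\ge2$, and let $q$ be a product distribution on $\{0,1\}^n$ with $0<\mu_i<1$ and $\Delta\ge600\ln n$. For every algorithm making at most $e^{\Delta/600}$ queries there are a string $z$ and a real valued $f$ with*
$$L_q(f-\phi_z)\le e^{-\Delta/600}$$
*on which the algorithm achieves error at most $1/10$ with probability less than $1/10$. The values of $f$ are integer multiples of $4^{-n}$. In particular $Q(2)>e^{\Delta/600}$.*

**Proof:** Let $T=\lfloor e^{V/144}\rfloor$ and take $\beta$ from Lemma 5.1.

We first check (1). From $n\ge\Delta\ge600\ln n$ it follows that both $n$ and $\Delta$ exceed 5000. Hence
$$T\ge\lfloor e^{\Delta/576}\rfloor\ge e^{\Delta/600}\ge n .$$
Also $T\le2^n$ because $V\le n$, and $1/\beta\le(T+1)^{23}\le e^T$.

Let $s=\phi_z$ for a uniform $z$. By (3) and Markov's inequality, a fixed point exposes $s$ with probability at most
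$$e^{-V/8}\big(T^{20}e^{V/12}\big)^{1/2}=T^{10}e^{-V/12}\le T^{-2}.$$
Distinct basis functions are at distance $\sqrt2$, so any $h$ is within $1/2$ of at most one of them. Thus both hypotheses of Theorem 4.3 hold. ■

Together with Theorem 3.1, this says exactly when polynomially many queries are enough.

**Corollary 5.3** *For a sequence of product distributions, one for each $n$, the quantity $Q(B)$ is bounded by a polynomial in $n$ and $B$ if and only if $\Delta=O(\log n)$.*

THE RANGE OF THE TARGET. Suppose every $\mu_i$ equals a fixed $p\ne1/2$, and let $\lambda=\max_b|\phi_{i,1}(b)|>1$. The targets of Theorem 5.2 are multiples of $4^{-n}$ bounded by $2\lambda^n$, so they have outputs of $O(n)$ bits. This is the counterexample to the extension in [Be, §7.2].

For targets bounded by $H$, running the algorithm of [KST] or [HK] on $f/H$ costs a factor polynomial in $H$. That dependence is unavoidable.

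**Corollary 5.4** *Fix $p\in(0,1)$ with $p\ne1/2$. There is a $c>0$ such that, for all sufficiently large $n$ and $H$, learning the functions with $L_q(f)\le2$ and $|f|\le H$ to error $1/10$, with probability $2/3$, requires $\min(H,2^n)^c$ queries.*

**Proof:** Apply Theorem 5.2 to the first $m=\min(n,\lfloor\log_\lambda(H/2)\rfloor)$ variables. Its hypothesis holds once $m$ is large, and its targets are bounded by $H$. A learner on $n$ variables yields one on $m$ variables, since averaging the hypothesis over the other variables does not increase the error. ■

## 6 Generalization: Product Bases

Now fix any finite alphabet, distribution of full support and real orthonormal basis, and use them in every coordinate. Constants in this section may depend on these choices.

A letter $b$ is *flat* if $|A_1(b,a)|=1$ for all $a$. All letters are flat exactly when $\sqrt d\,U_1$ is a Hadamard matrix.

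**Theorem 6.1** *For all sufficiently large $n$ the following hold.*

(1) *If every letter is flat, then $Q(B)\le\mathrm{poly}(n,B)$.*

(2) *If some but not all letters are flat, then for $d^5\le B\le2^{n^{1/4}}$,*
$$n^{(\log_dB)/4}\ \le\ Q(B)\ \le\ n^{O(\sqrt n\log B)}.$$

(3) *If no letter is flat, then $Q(B)=2^{\Theta(n)}$ for all $B\ge2$.*

The middle case does occur. Any $3\times3$ orthogonal matrix with a constant row gives an example, as there is no Hadamard matrix of order 3.

### 6.1 A Floor for General Bases

Let $\ell(x)$ be the number of coordinates of $x$ whose letter is not flat. We need a floor which loses nothing at the flat letters.

**Lemma 6.2** *Let $0<\gamma\le1$ and $k=\lceil\pi d/\gamma\rceil$. Then $\beta(x)=T^{-k}e^{-\gamma\ell(x)}$ is a $T$-floor for every $T\ge1$.*

**Proof:** For each letter $b$ define
$$D_b(a)=\frac{A_1(b,a)}{\mathbf E_{a'}[A_1(b,a')^2]},\qquad S_b(a)=\mathrm{sign}\,A_1(b,a).$$
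The average of $D_b$ against row $b'$ of $A_1$ is 1 if $b'=b$, and 0 otherwise. Let $c(b,b')$ be the average of $S_b$ against that row. Then $c(b,b)=1$ and $|c(b,b')|\le1$. We also have $|D_b|\le d$. If $b$ is flat then $D_b=S_b$, and so $c(b,b')=0$ for $b'\ne b$.

Let $\nu\neq0$ be $T$-sparse and put $R(w)=\sum_x\nu(x)A(x,w)$. Choose $x^*$ to maximize $|\nu(x)|e^{-\gamma\ell(x)}$, and normalize so that $|\nu(x^*)|=1$. Consider the polynomial
$$P(\zeta)=\mathbf E_w\Big[R(w)\prod_i\big((1-\zeta)D_{x_i^*}(w_i)+\zeta S_{x_i^*}(w_i)\big)\Big]=\sum_x\nu(x)\prod_{i:\,x_i\ne x_i^*}\zeta\,c(x_i^*,x_i).$$
A point $x$ contributes only if it agrees with $x^*$ wherever $x^*$ has a flat letter. Such an $x$ has $\ell(x)\le\ell(x^*)$, and so $|\nu(x)|\le1$ by the choice of $x^*$. Thus $|P(0)|=1$, and $|P|\le T$ on the unit circle.

Now restrict $\zeta$ to the arc $|\arg\zeta|\le\pi/k$ of that circle. The $i$-th factor in the expectation has modulus 1 if $x_i^*$ is flat, and at most $1+\pi d/k\le e^\gamma$ otherwise. Multiplying $k$ rotated copies of $P$ and applying the maximum principle gives
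$$1\le T^{k-1}e^{\gamma\ell(x^*)}\,\mathbf E|R| .\qquad■$$

### 6.2 Proof of Theorem 6.1

In case (1) we have $K=1$, and Theorem 3.1 applies.

In the other cases, strict concavity of the square root provides a $\gamma\in(0,1]$ with $\mathbf E_a|A_1(b,a)|^{1/2}\le e^{-\gamma}$ for every letter $b$ that is not flat. We use the floor of Lemma 6.2 with this $\gamma$.

NO FLAT LETTERS. Here $\ell(x)=n$ for all $x$. Let $T=\lfloor e^{\gamma n/(k+13)}\rfloor$, and let $s=\phi_z$ for a uniform $z$. A fixed point exposes $s$ with probability at most
$$e^{-\gamma n}\big(T^{k+9}e^{\gamma n}\big)^{1/2}\le T^{-2}.$$
Hypothesis (b) of Theorem 4.3 holds as before, and the size conditions (1) hold for large $n$. So $Q(2)>T$. The upper bound $d^n$ is trivial.

SOME FLAT LETTERS: THE LOWER BOUND. The learner could now avoid the noise by using mostly flat letters. We choose a signal which usually vanishes at such points.

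Fix a letter that is not flat, and let $u:\Omega\to\mathbf R$ be its indicator, scaled so that $\|u\|=1$. Then $L_q(u)\le\sqrt d$, and consequently $|u|/\rho_1\le d^{3/2}$. Put
$$r=\lfloor2\log_d(B-1)\rfloor,\qquad T=\lfloor n^{r/4}\rfloor .$$
The assumptions on $B$ give $\max(8,\log_dB)\le r\le2n^{1/4}$. So the size conditions (1) hold for large $n$. Choose a uniform set $I$ of $r$ coordinates and a uniform $z$, and let
$$s(x)=\prod_{i\in I}u(x_i)\prod_{i\notin I}\phi_{i,z_i}(x_i).$$
Then $L_q(s)\le d^{r/2}\le B-1$. Given $I$, the function $s$ is uniform among $d^{n-r}\ge T$ orthonormal functions. This establishes hypothesis (b).

For hypothesis (a), fix $x$. If $\ell(x)\le\sqrt n$, then
$$\Pr[s(x)\ne0]\le(\ell(x)/n)^r\le T^{-2}.$$
If $\ell(x)>\sqrt n$, we use the bound $\mathbf E|s(x)/\rho(x)|^{1/2}\le d^re^{-\gamma(\ell(x)-r)}$. By Markov's inequality, $x$ exposes $s$ with probability at most
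$$(ed)^r\,T^{(k+9)/2}\,e^{-\gamma\sqrt n/2}.$$
This is below $T^{-2}$ for large $n$, since $r$ and $\ln T$ are $O(n^{1/4}\log n)$. Theorem 4.3 now gives $Q(B)\ge T+1\ge n^{(\log_dB)/4}$.

SOME FLAT LETTERS: THE UPPER BOUND. Let $b$ be flat, and put $v_z=\widehat f(z)A(b^n,z)=\pm\widehat f(z)$. Query all points which differ from $b^n$ in at most $t$ places. There are at most $(nd)^t$ of them.

If $x$ agrees with $b^n$ outside a set $I$, then
$$\frac{f(x)}{\rho(x)}=\sum_zv_z\prod_{i\in I}\frac{A_1(x_i,z_i)}{A_1(b,z_i)} .$$
Since $A_1$ is invertible, these products span all functions of $(z_i)_{i\in I}$. The answers therefore determine $\sum_zv_zp(z)$ whenever $p$ is a sum of functions of at most $t$ coordinates each.

Nisan and Szegedy [NS] showed that the AND of $n$ bits is approximated pointwise within $1/3$ by a real polynomial of degree $O(\sqrt n)$. Scale this polynomial to equal 1 at the all ones input, and raise it to the power $\lceil\log_2(30B^2)\rceil$. The result has degree $t=O(\sqrt n\log B)$, and has absolute value at most $1/(30B^2)$ at every other input.

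For any $w$, substitute the indicators $[z_i=w_i]$ into this polynomial. We obtain an estimate of $v_w$, and hence of $\widehat f(w)$, within $\tau=1/(30B)$. Keep the estimates of absolute value at least $2\tau$, and replace the others by zero. In either case the squared error at $w$ is at most $3\tau|\widehat f(w)|$. So the total error is at most $3\tau B=1/10$. ■

## 7 $L_q$ versus $L$ for Boolean Functions

I return to the $q$-basis. Bellare separated $L_q$ from $L$ by an unbounded function, and asked whether a boolean function can do the same for some polynomially bounded $q$ [Be, §7.4]. It can, and the largest gap is easily found up to a constant in the exponent.

Let $p_i=\min(\mu_i,1-\mu_i)$ and $\lambda_i=\sqrt{(1-p_i)/p_i}$, and put $\Lambda=\min(n,\sum_i\ln\lambda_i)$.

**Theorem 7.1** *Every $f:\{0,1\}^n\to\{-1,+1\}$ satisfies $L(f)\le e^\Lambda L_q(f)$. Some such $f$ has $L_q(f)\le3$ and $L(f)\ge2^{\lfloor\Lambda/4\rfloor}$.*

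**Proof:** Both norms are multiplicative over functions of disjoint sets of variables. Since $L(\phi_{i,1})=\lambda_i$, we get $L(f)\le L_q(f)\prod_i\lambda_i$. For boolean $f$ we also have $L(f)\le2^{n/2}$ and $L_q(f)\ge1$. This gives the first statement.

For the second, take the $\lceil n/2\rceil$ variables with the largest $\lambda_i$. Let $a$ be the indicator that each of them has its less likely value, breaking ties arbitrarily. The $q$-norm of a conjunction is a product over its literals (see [HK]), and here each literal contributes
$$p_i+\sqrt{p_i(1-p_i)}=\frac{1+\lambda_i}{1+\lambda_i^2}\le\lambda_i^{-1/2}.$$
The last inequality is equivalent to $(\lambda_i^{3/2}-1)(\lambda_i^{1/2}-1)\ge0$. So $L_q(a)\le e^{-\Lambda/4}$.

Let $m=\lfloor\Lambda/4\rfloor$, and let $g$ be the $\pm1$ valued inner product function on $2m$ of the remaining variables. Then $L(g)=2^m$ [Be, Theorem 6.3], and $L_q(g)\le2^m$ by Cauchy–Schwarz. The function $f=1-a+ag$ is boolean, and
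$$L_q(f)\le1+e^{-\Lambda/4}(1+2^m)\le3 .$$
Fixing variables never increases $L$, and $g$ is a restriction of $f$. So $L(f)\ge2^m$. ■

For the distribution $\mu_i=3/4$ used in [Be], the gap is $2^{\Omega(n)}$. The example is nearly constant, however, so it separates the norms without being hard for either learning algorithm.

PROBLEM. Theorems 3.1 and 5.2 leave the coefficient of $\Delta$ in the exponent between $1/600$ and 2. What is its value when the biases tend to zero? And which growth rates occur in the middle case of Theorem 6.1?
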